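# How Much of the VIX Can a Fixed Strike Range Reveal? Exact Minimax Risk under Exponential Fourier Decay and Moment Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how accurately the variance swap rate, the target of the squared VIX, can be estimated from $n$ noisy option prices with equidistant strikes in a fixed range. We assume that the characteristic function of the log return is bounded by a multiple of $e^{-\gamma|u|}$, and that the terminal price has bounded moments of orders $-q$ and $p>\max(q,1)$. With Gaussian errors, the minimax risk is asymptotic to an explicit constant times $(\log\log n/\log n)^{2\gamma q/\pi}$. A static option portfolio, chosen with knowledge of these bounds, attains it. The same risk applies to the truncation error of the VIX. The result comes from a sharp threshold: for a class of convex payoffs, the noisy quotes are worth as much as exact quotes down to an explicit strike $\alpha_n\to0$, with only the moment bound available below it. We also show that, if the error variance is continuous in the strike, no estimator of the realized observation error in the VIX asymptotically improves on zero in the minimax sense.

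## 1 Introduction

Many option-implied quantities are integrals over all strikes, while markets quote options on a bounded range. The best-known case is the VIX index, whose square targets the price of a log contract. The published index misses this target because quotes are noisy, strikes are discrete, and the tails are cut off. The last two errors are studied by Jiang and Tian (2007).

Vladimirov (2023) develops an option-implied version of the COS method of Fang and Oosterlee (2008) for a fixed strike range with a shrinking mesh. Two gap options absorb everything outside the range, so that prices, deltas and the risk-neutral density (RND) inside it carry no truncation error. The method is then used to measure the observation and discretization errors in the VIX, with the corridor implied volatility of Andersen et al. (2015) as the benchmark. The truncation error is left out, since going beyond the quoted strikes requires further assumptions.

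There is a natural candidate for such an assumption. The COS method works best when the characteristic function decays exponentially, as it does in the Heston model and in the double-jump model of Duffie et al. (2000). The RND is then analytic, so exact prices on any strike interval determine the whole distribution. One might therefore hope to measure the third error as well, without a parametric model.

In this paper, we find exactly how far this can go. Let $S$ be the terminal price divided by the forward price. Suppose that the characteristic function of $\log S$ is bounded by $Ae^{-\gamma|u|}$, that $\mathbb E S^{-q}\le B$, and that a moment of order $p>\max(q,1)$ is bounded. Suppose also that $n$ equidistant strikes in $[\alpha,\beta]$ are quoted with Gaussian errors. Then the minimax root mean squared error for the variance swap rate with maturity $T$ is asymptotic to

$$
\frac{(B-B_*)\,c_q\,\alpha^q}{T}\left(\frac{4\kappa\mathcal K}{\pi}\,\frac{\log\log n}{\log n}\right)^{\kappa},\qquad \kappa=\frac{2\gamma q}{\pi}.\tag{1}
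$$

Here $B_*$ is the smallest value of $\mathbb E S^{-q}$ in the class, $c_q$ is an explicit function of $q$, and $\mathcal K$ is a complete elliptic integral determined by the strike range and $\gamma$. Thus the truncation error can be estimated consistently, but not at any polynomial rate. The same rate holds in every small neighborhood of a model that satisfies the bounds strictly.

Our paper relates to the literature on model-free bounds. Davis et al. (2014) derive arbitrage bounds for variance swaps from finitely many options. Bondarenko et al. (2026) show that an observed cross-section leaves unbounded uncertainty about the VIX. De Vries (2026) bounds the pricing error of a projection estimator through a divergence from a reference density, and Fukasawa and Murayama (2026) construct arbitrage-free extrapolations. Lee (2004) links moments to extreme strikes, and Todorov (2019) removes truncation errors by letting the strike range expand. We keep the range fixed and obtain matching upper and lower bounds, including the constant. To our knowledge, neither the rate nor the constant in (1) was known.

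Mathematically, the closest work is on analytic continuation from inexact data (Ibragimov, 2000; Grabovsky and Hovsepyan, 2018; Batenkov et al., 2019; Demanet and Townsend, 2019; Gaillac and Gautier, 2021). In particular, Trefethen (2020) shows that the number of accurate digits decays exponentially along a strip, which suggests the exponent $\kappa$. Elliptic integrals enter the related eigenvalue problem in Widom (1964). These results concern point values, norms or eigenvalues, and they do not give (1). The risk for the log contract is decided at a receding strike, where analyticity, the tail bound and positivity of the RND act together. Combining the usual continuation estimate with the tail bound overstates it by the factor $(\pi/2)^\kappa$.

We use several established tools. The passage from a modulus of continuity to an affine estimator is due to Donoho (1994). Polyanskiy et al. (2017) bound such moduli by complex analysis in another problem. The discretization of potentials by zeros is classical (Saff and Totik, 1997). The new steps are the solution of the potential problem at the receding strike and a construction of arbitrage-free densities that attain it.

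Section 2 defines the densities and claims, and Section 3 states the main result. Section 4 applies it to the VIX, and Section 5 concludes. Appendix A contains all proofs.

## 2 Option-implied information

### 2.1 The class of densities

Prices are undiscounted and measured in units of the known forward price. Write $S=e^X$, let $f$ be the RND of $X$, and let $\phi_f$ be its characteristic function. Put and out-of-the-money prices are

$$
P_f(K)=\mathbb E_f(K-S)^+,\qquad O_f(K)=P_f(K)-(K-1)^+ .
$$

**Assumption 1.** *Fix $\gamma,q>0$, $p>\max(q,1)$, finite constants $A,B,B'$, a radius $D\in(0,2]$ and a density $f^\circ$. The class $\mathcal F$ consists of all probability densities $f$ with $\mathbb E_fS=1$ and*

$$
\sup_{u\in\mathbb R} e^{\gamma|u|}|\phi_f(u)|\le A,\qquad \mathbb E_fS^{-q}\le B,\qquad \mathbb E_fS^{p}\le B',\qquad \|f-f^\circ\|_1\le D .\tag{2}
$$

*The density $f^\circ$ belongs to $\mathcal F$ and satisfies these inequalities strictly.*

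The condition $p>q$ imposes the stronger restriction on the right tail, as is natural for equity indices. The class is convex. It is also compact under weak convergence: the moment bounds give tightness and uniform integrability of $S$, and the inequalities in (2) pass to limits. Define

$$
B_*=\min_{f\in\mathcal F}\mathbb E_fS^{-q}<B .
$$

With $D=2$, the last condition in (2) is void and the results are global. For small $D$ they are local at $f^\circ$, and $B_*\to\mathbb E_{f^\circ}S^{-q}$ as $D\to0$ by Fatou's lemma.

### 2.2 Claims and a no-arbitrage benchmark

We call a convex function $v:(0,\infty)\to\mathbb R$ *admissible* if its one-sided derivatives satisfy

$$
|v'(u)|\le C\,(u^{-1}+u^{-1-r})\quad\text{for some } C<\infty,\ 0<r<q .\tag{3}
$$

Examples are the log contract, puts, and the powers $u^{-r}$ with $0<r<q$. Set

$$
c(v)=\sup_U\frac{\mathbb E v(U)-v(\mathbb EU)}{\mathbb EU^{-q}},\tag{4}
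$$

where $U$ ranges over random variables in $(0,1]$ with $\mathbb EU^{-q}<\infty$. This number is finite by (3).

The constant $c(v)$ measures what no-arbitrage leaves undetermined. Suppose that two laws of $S$ have the same put prices at every strike $K\ge s$. They then agree on $(s,\infty)$ and have the same mass and first moment on $(0,s]$. If both satisfy $\mathbb E[S^{-q};S\le s]\le M$, Jensen's inequality shows that their values of $\mathbb Ev(S/s)$ differ by at most

$$
M\,c(v)\,s^q .\tag{5}
$$

For small $s$ this is sharp: compare a tail distributed as $sU$ with a tail of the same mass concentrated at $s\,\mathbb EU$.

## 3 Estimation

### 3.1 The observation scheme

We follow the fixed-range scheme of Vladimirov (2023). Fix $0<\alpha<1<\beta$, and let $\Delta_n=(\beta-\alpha)/(n-1)$ and $K_i=\alpha+(i-1)\Delta_n$. By put–call parity, the data can be written as

$$
Y_i=P_f(K_i)+\varepsilon_i,\qquad i=1,\dots,n .
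$$

**Assumption 2.** *The errors are independent $\mathcal N(0,\sigma_i^2)$ variables. Their variances do not depend on $f$ and satisfy $0<\underline\sigma\le\sigma_i\le\overline\sigma<\infty$, with bounds independent of $n$.*

### 3.2 Minimax risk and the strike horizon

Define

$$
\theta=\frac{\pi}{2\gamma},\qquad \kappa=\frac q\theta,\qquad k=\Big(\frac\alpha\beta\Big)^{\theta},\qquad \mathcal K=\int_0^1\frac{ds}{\sqrt{(1-s^2)(1-k^2s^2)}} ,
$$

and the *strike horizon*

$$
\alpha_n=\alpha\left(\frac{4\kappa\mathcal K}{\pi}\,\frac{\log\log n}{\log n}\right)^{2\gamma/\pi}.\tag{6}
$$

For an admissible $v$, let $V_n(f)=\mathbb E_fv(S/\alpha_n)$ and

$$
\mathcal R_n(v)=\inf_{\widehat V}\sup_{f\in\mathcal F}\Big(\mathbb E\big(\widehat V-V_n(f)\big)^2\Big)^{1/2},
$$

where the infimum is over all estimators based on $Y_1,\dots,Y_n$.

**Proposition 1.** *Under Assumptions 1–2, for every admissible $v$,*

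$$
\mathcal R_n(v)=\Big(\tfrac12(B-B_*)\,c(v)+o(1)\Big)\,\alpha_n^q .\tag{7}
$$

*The upper bound is attained by an estimator $c_0+\sum_{i=1}^nc_iY_i$ with nonrandom weights. For this bound, it suffices that the errors are uncorrelated, with mean zero and variances at most $\overline\sigma^2$.*

The risk (7) is half of the no-arbitrage spread (5) with $s=\alpha_n$ and $M=B-B_*$. To first order, analyticity therefore converts the noisy quotes into exact quotes at all strikes above $\alpha_n$, and it adds nothing below. The horizon depends neither on the payoff nor on the noise level.

The optimal estimator is the quoted value of a static portfolio of a bond and the listed options. Its weights depend on $\mathcal F$. They come from a separation argument, and we do not have a closed form for them.

### 3.3 Put prices

Put options show that the horizon cannot be moved by any constant factor.

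**Proposition 2.** *Under Assumptions 1–2, fix $x>0$. The minimax root mean squared error for $P_f(x\alpha_n)$ is $o(\alpha_n^{1+q})$ if $x\ge1$. If $x<1$, it is asymptotic to a positive constant times $\alpha_n^{1+q}$.*

The moment bound alone gives $0\le P_f(x\alpha_n)\le B(x\alpha_n)^{1+q}$. For $x<1$, the quotes thus improve on this bound by no more than a constant factor.

## 4 Applications

### 4.1 Errors in VIX

We work with the squared index in decimal units. Its target and its truncation error are

$$
\mathcal V(f)=-\frac2T\,\mathbb E_f\log S=\frac2T\int_0^\infty\frac{O_f(K)}{K^2}\,dK,\qquad
\mathcal T(f)=\frac2T\int_{K\notin[\alpha,\beta]}\frac{O_f(K)}{K^2}\,dK .
$$

To state the constant, let $d(x)=x-1-\log x$ and $d_q=\max_{0<x\le1}x^qd(x)$. Let $t_q$ be the unique solution in $(0,1)$ of $d_q\,t^q=d(1/t)$, and put $c_q=d_q\,t_q^q$.

**Proposition 3.** *Under Assumptions 1–2, the minimax root mean squared errors for $\mathcal V(f)$ and for $\mathcal T(f)$ are both asymptotic to (1).*

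The corridor part $\mathcal V-\mathcal T$ is estimated at the rate $n^{-1/2}$ by the usual sum of quotes, with weights $\pi_i=2\Delta_n/(TK_i^2)$. The observation error in this sum is $\xi_n=\sum_i\pi_i\varepsilon_i$. Vladimirov (2023) estimates its counterpart in index units by comparing raw and smoothed quotes. A standard information bound limits any such procedure.

**Proposition 4.** *Under Assumptions 1–2, suppose that $\sigma_i=\sigma(K_i)$ for a continuous function $\sigma$. Then*

$$
\inf_{\widehat\xi}\sup_{f\in\mathcal F}\frac{\mathbb E(\widehat\xi-\xi_n)^2}{\mathbb E\xi_n^2}\longrightarrow1 .
$$

The estimator $\widehat\xi=0$ is therefore asymptotically minimax. This concerns the realized error, and does not prevent estimation of its variance. It also does not cover uneven strike grids, such as those in the empirical part of Vladimirov (2023).

### 4.2 SVCJ model

Consider the double-jump model of Duffie et al. (2000). Write $\Sigma_t$ for its variance process, with mean reversion $\kappa_v$, level $\bar\Sigma$, volatility $\sigma_v$ and correlation $\rho_v\in(-1,1)$. Conditioning on the jumps and on the Brownian motion that drives the variance gives

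$$
|\phi(u)|\le\mathbb E\exp\Big(-\tfrac12(1-\rho_v^2)u^2\int_0^T\Sigma_t\,dt\Big).
$$

Variance jumps only decrease the right-hand side. The Cox–Ingersoll–Ross bond price formula then bounds it by a multiple of $e^{-\gamma|u|}$, with

$$
\gamma=\sqrt{1-\rho_v^2}\,\big(\Sigma_0+\kappa_v\bar\Sigma T\big)/\sigma_v .
$$

The model can thus serve as $f^\circ$ whenever its moments of orders $-q$ and $p$ are finite.

The simulations in Vladimirov (2023) use $\Sigma_0=0.01$, $\kappa_v=2.6$, $\bar\Sigma=0.02$, $\sigma_v=0.3$, $\rho_v=-0.95$ and a 30-day maturity. This gives $\gamma\approx0.0149$, so that $q=10$ yields the exponent $\kappa\approx0.095$. In the limit, squaring the number of quotes lowers the horizon by about $0.65\%$. These figures illustrate the rate only. The large parameter in our proofs is $\kappa\log\log n$, so (1) should not be read as an approximation at market sample sizes.

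## 5 Conclusion

Under exponential Fourier decay and the moment bounds (2), a fixed strike range identifies the log contract but determines it only at a logarithmic rate. We found this rate and its exact constant for equidistant strikes and Gaussian errors. Both follow from a sharp strike horizon, beyond which only the moment bound restricts the tail.

The results are first-order and minimax, and they treat the class as known. We have not addressed adaptation to $\gamma$ and $q$, or smaller classes with faster Fourier decay.

## Appendix A: Proofs

Constants $C,c$ may change from line to line. They depend only on quantities held fixed as $n\to\infty$. Put

$$
a=\log\alpha,\quad b=\log\beta,\quad a_n=\log\alpha_n,\quad L=\tfrac12\log n,\quad \lambda=\kappa\log\log n,\quad w_n=\frac{2\mathcal K\lambda}{\pi L}.
$$

Then $w_n=e^{\theta(a_n-a)}$ and $\alpha_n^q=\alpha^qw_n^\kappa=e^{-(1+o(1))\lambda}$. The map $w=e^{\theta(z-a)}$ takes the strip $|\operatorname{Im}z|<\gamma$ onto the right half-plane, and $[a,b]$ onto $[1,1/k]$.

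For a positive measure $\nu$ on $(0,\infty)$, write

$$
\Gamma\nu(w)=\int\log\left|\frac{w+t}{w-t}\right|\nu(dt).
$$

We need two measures, one for the quoted interval and one for the tail:

$$
\nu_I(dt)=\frac{\mathbf 1_{(1,1/k)}(t)\,dt}{\pi\sqrt{(t^2-1)(1-k^2t^2)}},\qquad
\nu_T(dt)=\frac{\sqrt{1-t^2}}{\pi t}\,\mathbf 1_{(0,1)}(t)\,dt .
$$

**Lemma 1.**

*(i) We have $2\int t^{-1}\nu_I(dt)=1$ and $\Gamma\nu_I=\mathcal K$ on $[1,1/k]$. The harmonic measure $\omega$ of $[1,1/k]$ in the right half-plane slit along this segment satisfies $\omega(w)\ge w/\mathcal K$ for $0<w\le1$.*

*(ii) For $w>0$,*

$$
w+\Gamma\nu_T(w)=\frac\pi2+\int_1^{\max(w,1)}\frac{\sqrt{s^2-1}}{s}\,ds .
$$

*Proof.* Both potentials are continuous on $(0,\infty)$. Away from the endpoints of the supports,

$$
(\Gamma\nu)'(w)=\int\frac{2t}{t^2-w^2}\,\nu(dt),
$$

with a principal value inside the support.

For $\nu_I$, the substitution $x=t^2$ gives the Stieltjes transform of an arcsine law. The derivative is $((1-w^2)(1-k^2w^2))^{-1/2}$ on $[0,1)$ and zero on $(1,1/k)$. The potential is bounded, harmonic off the segment, and zero on the imaginary axis. Hence $\omega=\Gamma\nu_I/\mathcal K$, and (i) follows.

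For $\nu_T$, the Stieltjes transform of the semicircle law gives

$$
(\Gamma\nu_T)'(w)=-\frac1{\pi w}\int_{-1}^1\frac{\sqrt{1-t^2}}{w-t}\,dt=-1+\frac{\sqrt{(w^2-1)^+}}{w}.
$$

Substituting $t=ws$ and using monotone convergence,

$$
\Gamma\nu_T(0+)=\frac1\pi\int_0^\infty\log\left|\frac{1+s}{1-s}\right|\frac{ds}s=\frac\pi2 .\qquad\square
$$

Next, let $h_f(y)=e^{-y}P_f(e^y)=\mathbb E_f(1-e^{X-y})^+$. Differentiation gives

$$
h_f'(y)=\mathbb E_f[e^{X-y};X\le y],\qquad h_f(y)+h_f'(y)=\mathbb Q_f(X\le y),\qquad h_f''+h_f'=f .\tag{A.1}
$$

For $f_0,f_1\in\mathcal F$, put $g=h_{f_1}-h_{f_0}$. Markov's inequality, applied to puts and to calls, yields

$$
|g(y)|\le\min\big(Be^{qy},\,B'e^{-py}\big).\tag{A.2}
$$

By (A.1), (A.2) and (2), the Fourier transform of $g$ is bounded by $Ce^{-\gamma|u|}/(1+u^2)$. So $g$ extends analytically to the strip, where $|g|\le C_0$ for some $C_0\ge1$ depending only on $\mathcal F$.

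**Lemma 2.** *Let $f_0,f_1\in\mathcal F$ depend on $n$ and satisfy*

$$
\sum_{i=1}^n\big(P_{f_1}(K_i)-P_{f_0}(K_i)\big)^2\le(\log n)^2 .\tag{A.3}
$$

*Then, for every fixed $\delta>0$,*

$$
\sum_{j\ge0}\ \sup_{0\le s\le1}|g(a_n+2\delta+j+s)|=o(\alpha_n^q).
$$

*Proof.* We treat the quoted interval and its two sides in turn.

*The quoted interval.* Let $\Pi=P_{f_1}-P_{f_0}$. By Cauchy's estimates, each derivative of $\Pi$ is bounded on $[\alpha,\beta]$ uniformly over $\mathcal F$. Comparison with the Riemann sum in (A.3) gives $\int_\alpha^\beta\Pi^2\le C(\log n)^2/n$. The Gagliardo–Nirenberg inequality

$$
\|\Pi\|_\infty\le C_j\|\Pi\|_2^{1-1/(2j)}\|\Pi\|_{H^j}^{1/(2j)}
$$

holds on this interval for every $j\ge1$. Hence $|g|\le e^{-L'}$ on $[a,b]$ for some $L'\sim L$. This contributes $o(\alpha_n^q)$ to the sum.

*The left side.* Put $y_1=a_n+\delta$, $w_1=e^{\theta\delta}w_n$ and $\lambda_1=-\log(Be^{qy_1})$, so that $\lambda_1\sim\lambda$. In the variable $w$, (A.2) gives $|g|\le e^{-\lambda_1}$ on $(0,w_1]$.

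The map $\zeta=\sqrt{w^2-w_1^2}$ takes the half-plane slit along $(0,w_1]$ onto the right half-plane. The two sides of the slit go to $i[-w_1,w_1]$. The segment $[1,1/k]$ goes to a segment $[\zeta_a,\zeta_b]$ with $\zeta_a<1$ and $\zeta_a/\zeta_b\le k$.

Let $\omega_1$ be the harmonic measure of $i[-w_1,w_1]$ in the half-plane. Let $\omega_2$ be that of $[\zeta_a,\zeta_b]$ in the half-plane slit along this segment. For large $n$,

$$
\log|g/C_0|\le-\lambda_1\omega_1-(L'-\lambda_1)\omega_2 .
$$

Indeed, this holds on $[\zeta_a,\zeta_b]$ and on the imaginary axis apart from $\pm iw_1$. The difference of the two sides is subharmonic and bounded above, so the maximum principle applies.

For real $0<\zeta\le\zeta_a$,

$$
\omega_1(\zeta)=1-\frac2\pi\arctan\frac{\zeta}{w_1}\ge1-\frac{2\zeta}{\pi w_1},\qquad \omega_2(\zeta)\ge\frac{\zeta}{\mathcal K}.
$$

The second bound is Lemma 1(i) after rescaling, since the elliptic integral increases with its modulus. Therefore

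$$
\log|g/C_0|\le-\lambda_1-\zeta\left(\frac{L'-\lambda_1}{\mathcal K}-\frac{2\lambda_1}{\pi w_1}\right).
$$

Because $L/\mathcal K=e^{\theta\delta}\,2\lambda/(\pi w_1)$, the bracket is at least $c\lambda/w_1$ for large $n$. We obtain

$$
|g(y)|\le C\alpha_n^q\exp\Big(-c\lambda\sqrt{e^{2\theta(y-y_1)}-1}\Big),\qquad y_1\le y\le a .
$$

As $\lambda\to\infty$, the points in $[y_1+\delta,a]$ contribute $o(\alpha_n^q)$.

*The right side.* Reflect the strip about the midpoint of $[a,b]$. The maximum principle and Lemma 1(i) give

$$
|g(y)|\le C_0\exp\big(-L'e^{-\theta(y-b)}/\mathcal K\big),\qquad y\ge b .
$$

Fix $p_1\in(q,p)$ and let $b_n=b+(\kappa/p_1)\log L$. On $[b,b_n]$ we have $|g|\le C_0\exp(-cL^{1-q/p_1})$. Beyond $b_n$, (A.2) gives a total contribution $O(L^{-\kappa p/p_1})$. Both parts are $o(L^{-\kappa})$, and hence $o(\alpha_n^q)$. $\square$

*Proof of Proposition 1, upper bound.*

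Let $\Omega_n$ be the supremum of $V_n(f_1)-V_n(f_0)$ over pairs in $\mathcal F$ that satisfy (A.3). We first show that

$$
\limsup_{n\to\infty}\alpha_n^{-q}\Omega_n\le(B-B_*)\,c(v).\tag{A.4}
$$

Take any sequence of such pairs and fix $\delta\in(0,1)$. The spanning formula of Carr and Madan (2001) gives

$$
V_n(f_1)-V_n(f_0)=\int_0^\infty g(a_n+\log u)\,u\,v''(du).
$$

By (3), the measure $u\,v''(du)$ has uniformly bounded mass on the intervals $[x,ex]$, $x\ge1$. By Lemma 2, the integral over $u>e^{2\delta}$ is therefore $o(\alpha_n^q)$. The remainder of the integral equals $\mathbb E_{f_1}v_1(S/\alpha_n)-\mathbb E_{f_0}v_1(S/\alpha_n)$, where

$$
v_1(u)=\int_{(0,e^{2\delta}]}(t-u)^+\,v''(dt).
$$

Both $v_1$ and $v-v_1$ are convex. Moreover, $v_1$ vanishes on $[e^{2\delta},\infty)$ and is $O(u^{-r})$ near zero.

By Lemma 2 and the mean value theorem, there is $y_2\in[a_n+2\delta,a_n+3\delta]$ at which both $g$ and $g'$ are $o(\alpha_n^q)$. Define measures on $(0,e^{3\delta}]$ by

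$$
\mu_i(\cdot)=\alpha_n^{-q}\,\mathbb Q_{f_i}\big(S/\alpha_n\in\cdot\,,\ X\le y_2\big),\qquad i=0,1 .
$$

By (A.1), their masses differ by $o(1)$, and so do their first moments. In addition,

$$
\int u^{-q}\,\mu_i(du)=\mathbb E_{f_i}[S^{-q};X\le y_2]\le B-B_*+o(1).
$$

To see this, pass to a subsequence along which $f_i$ converges weakly to some $f\in\mathcal F$. Since $y_2\to-\infty$, lower semicontinuity gives $\liminf\mathbb E_{f_i}[S^{-q};X>y_2]\ge\mathbb E_fS^{-q}\ge B_*$.

The measures $\mu_i$ are thus bounded and tight, and $v_1$ is uniformly integrable under them. Every subsequence has a further subsequence along which they converge weakly to limits $\bar\mu_i$. These have a common mass $M$ and a common first moment $M\bar u$, and $\int u^{-q}d\bar\mu_1\le B-B_*$. Along this subsequence,

$$
\alpha_n^{-q}\big(V_n(f_1)-V_n(f_0)\big)\to\int v_1\,d(\bar\mu_1-\bar\mu_0).
$$

The limit is zero if $M=0$. Otherwise, Jensen's inequality for $v_1$ and then for $v-v_1$ bounds it by $\int v\,d\bar\mu_1-Mv(\bar u)$.

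Write the law $\bar\mu_1/M$ as that of $e^{3\delta}U$, with $0<U\le1$. By (3), $|v(e^{3\delta}u)-v(u)|\le C\delta u^{-q}$ on $(0,1]$, with $C$ independent of $\delta$. Using (4) and $(\mathbb EU)^{-q}\le\mathbb EU^{-q}$, the limit is at most

$$
e^{3q\delta}(B-B_*)\big(c(v)+C\delta\big).
$$

Letting $\delta\to0$ proves (A.4).

It remains to construct the portfolio, following Donoho (1994). Let $\mathbf P(f)\in\mathbb R^n$ be the vector of put prices. The set

$$
\mathcal C=\big\{\big(\mathbf P(f_1)-\mathbf P(f_0),\,V_n(f_1)-V_n(f_0)\big):f_0,f_1\in\mathcal F\big\}
$$

is convex and contains the origin. It is disjoint from the open convex set $\{(\mathbf x,t):\|\mathbf x\|<\log n,\ t>\Omega_n\}$. Because $\mathcal C$ contains the origin, a separating hyperplane cannot be vertical. Hence there is $\mathbf c\in\mathbb R^n$ with

$$
t-\mathbf c'\mathbf x\le\Omega_n-\|\mathbf c\|\log n\qquad\text{for all }(\mathbf x,t)\in\mathcal C .
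$$

It follows that $\|\mathbf c\|\le\Omega_n/\log n$, and that $V_n(f)-\mathbf c'\mathbf P(f)$ ranges over an interval of length at most $\Omega_n$. Let $c_0$ be its midpoint. The estimator $c_0+\mathbf c'\mathbf Y$ has absolute bias at most $\Omega_n/2$ and standard deviation at most $\overline\sigma\,\Omega_n/\log n$. With (A.4), this is the upper bound. $\square$

The lower bound uses two Blaschke products. The first is small on the quoted interval. The second produces a probability density that concentrates at a point and grows slowly enough in the strip.

**Lemma 3.**

*(i) There are products $W_N(w)=\prod_{j=1}^N\frac{t_j-w}{t_j+w}$, with $t_j\in[1,1/k]$ depending on $N$, such that $\tau_N=2\sum_jt_j^{-1}$ is asymptotic to a positive multiple of $N$ and*

$$
\max_{[1,1/k]}|W_N|\le e^{-(\mathcal K-o(1))\tau_N}.
$$

*(ii) Fix $\eta>0$. There are products $\mathcal B_m(x)=\prod_{j=1}^{m^2}\big(\frac{x-s_j}{x+s_j}\big)^2$, with $s_j\in(0,1)$ depending on $m$, and constants $Z_m\ge e^{-\pi m/2-o(m)}$, such that*

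$$
G_m(z)=Z_m^{-1}\,\mathcal B_m(e^{\theta z})\exp\big(-me^{\theta z}-\eta mz^2\big)
$$

*is a probability density on the real line. Uniformly in $y\in\mathbb R$, it satisfies*

$$
G_m(y)\le\exp\big(o(m)-\eta my^2/2\big).\tag{A.5}
$$

*Proof.* The kernel defining $\Gamma$ is nonnegative and lower semicontinuous on $(0,\infty)^2$. Approximating it from below by continuous functions of compact support gives the principle of descent: if $\nu_m\to\nu$ vaguely on $(0,\infty)$ and $x_m\to x>0$, then $\liminf\Gamma\nu_m(x_m)\ge\Gamma\nu(x)$.

For (i), let $\|\nu_I\|$ be the mass of $\nu_I$. Choose the $t_j$ so that $N^{-1}\|\nu_I\|\sum_j\delta_{t_j}\to\nu_I$ weakly. Lemma 1(i) gives $\tau_N\sim N/\|\nu_I\|$. The bound follows from the principle of descent and compactness of $[1,1/k]$.

For (ii), define $s_j$ by $\nu_T([s_j,1])=2j/m$, and let $\nu_m=(2/m)\sum_j\delta_{s_j}$. Then $\nu_m\to\nu_T$ vaguely, and $\mathcal B_m=e^{-m\Gamma\nu_m}$ on $(0,\infty)$. Let $Z_m$ be the normalizing constant.

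For $x>1$, the kernel increases in $t\in(0,1)$, and each atom of $\nu_m$ lies at the lower end of the cell whose mass it carries. Hence $\Gamma\nu_m(x)\le\Gamma\nu_T(x)$. Integrating over $0<y<\epsilon$, using Lemma 1(ii), and letting $\epsilon\to0$ after $m\to\infty$, we get $Z_m\ge e^{-\pi m/2-o(m)}$.

By descent and Lemma 1(ii), $x+\Gamma\nu_m(x)\ge\pi/2-o(1)$ uniformly on compact subsets of $(0,\infty)$. This proves (A.5) on the set $\eta y^2\le\pi$. Outside this set, use $G_m(y)\le Z_m^{-1}e^{-\eta my^2}$. $\square$

*Proof of Proposition 1, lower bound.*

Fix $\delta\in(0,1)$ and a random variable $U$ with values in $[e^{-\ell},1]$, where $\ell<\infty$. By dominated convergence, such variables suffice for the supremum in (4).

*Step 1: the price perturbation.* Set

$$
\eta=\frac{\pi\delta}{4\gamma^2},\qquad m=\Big\lfloor\frac{2(1-\delta)\lambda}{\pi}\Big\rfloor ,
$$

and choose $N$ so that $\tau=\tau_N\sim(1+\delta)L/\mathcal K$. Define $y_n$ by $e^{\theta(y_n-a)}=m/\tau$. Then

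$$
e^{y_n-a_n}\to s_\delta:=\Big(\frac{1-\delta}{1+\delta}\Big)^{1/\theta}.
$$

Put $X_1=\log U$, $X_0=\log\mathbb EU$ and

$$
J(s)=\mathbb E(1-e^{X_1-s})^+-(1-e^{X_0-s})^+ .
$$

This function vanishes outside $[-\ell,0]$ and satisfies $|J|,|J'|\le1$. In the sense of distributions, $J''+J'$ is the law of $X_1$ minus the law of $X_0$. With $w=e^{\theta(z-a)}$, define

$$
H_i(z)=\mathbb E\,G_m(z-y_n-X_i),\qquad \psi_0(z)=\int J(s)\,G_m(z-y_n-s)\,ds,
$$

$$
\rho(z)=W_N(w)\,e^{\tau w},\qquad \psi=\rho\,\psi_0 .
$$

Then $\psi_0''+\psi_0'=H_1-H_0$. All these functions are analytic near the closed strip and real on the real line.

*Step 2: bounds in the strip.* Since $me^{\theta(z-y_n)}=\tau w$,

$$
\rho(z)\,G_m(z-y_n-s)=\frac{W_N(w)\,\mathcal B_m(e^{\theta(z-y_n-s)})}{Z_m}\,
e^{-\tau w(e^{-\theta s}-1)}\,e^{-\eta m(z-y_n-s)^2}.\tag{A.6}
$$

For $s\in[-\ell,0]$, both Blaschke products and the first exponential have modulus at most one on the closed strip. There, each factor of $\mathcal B_m$ has bounded first and second $z$-derivatives. Those of each factor of $W_N$ are $O(|w|)$.

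Write $z=y_n+x+it$, so that $(N+\tau)|w|\le Cme^{\theta x}$. By the product rule, $\psi$, $\psi_0$, $H_0$, $H_1$ and their first two derivatives are bounded in modulus by

$$
Cm^4Z_m^{-1}\exp\Big(\eta mt^2+C|x|-\eta m\big((|x|-\ell)^+\big)^2\Big),\qquad |t|\le\gamma .\tag{A.7}
$$

We have $m(\pi/2+\eta\gamma^2)\le(1-\delta)(1+\delta/2)\lambda$. So for large $n$, the integrals of their moduli along $t=\pm\gamma$ are at most $e^{(1-\delta/2)\lambda}$. Shifting the contour shows that their Fourier transforms are bounded by

$$
e^{(1-\delta/2)\lambda}\,e^{-\gamma|u|}.\tag{A.8}
$$

On the quoted interval, (A.6) and Lemma 3(i) give

$$
\max_{[a,b]}|\psi|\le\ell\,Z_m^{-1}e^{-(1+\delta-o(1))L}=o(n^{-1/2}).\tag{A.9}
$$

*Step 3: the remainder.* Let $R=\psi''+\psi'-(H_1-H_0)$. This is the result of applying $d^2/dy^2+d/dy$ to $(\rho-1)\psi_0$. We claim that, for large $n$ and all real $y$,

$$
|R(y)|\le E_n(y):=L^{-1}e^{-(y-y_n)^2}.\tag{A.10}
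$$

Since $m\asymp\log L$, the bound (A.7) proves this for $|y-y_n|>M_0$ when $M_0$ is a sufficiently large constant.

For $|y-y_n|\le M_0$, we have $w=O(\lambda/L)$ and

$$
\log\rho=-2\sum_{j=1}^N\Big(\operatorname{artanh}\frac w{t_j}-\frac w{t_j}\Big).
$$

Hence $\rho-1$, $\rho'$ and $\rho''$ are $O(Nw^3)=O(\lambda^3/L^2)$. Also, $|\psi_0|,|\psi_0'|\le1$, and $|\psi_0''|\le1+H_0+H_1\le L^{o(1)}$ by (A.5). Thus $|R|\le L^{-2+o(1)}$ on this set, which proves (A.10).

*Step 4: two densities in $\mathcal F$.* Define

$$
\chi_0=H_0+E_n,\qquad \chi_1=\chi_0+\psi''+\psi'=H_1+E_n+R .
$$

Both functions are nonnegative by (A.10). They have equal integrals against $1$ and against $e^y$, because $\psi''+\psi'$ and $(e^y\psi')'$ integrate to zero. By (A.5) and (A.10), for every real $s$,

$$
\int e^{sy}\chi_i(y)\,dy=e^{sy_n}\big(\mathbb Ee^{sX_i}+o(1)\big).\tag{A.11}
$$

Mix a minimizer of $\mathbb E_fS^{-q}$ with a small amount of $f^\circ$. This gives $f_*\in\mathcal F$ that satisfies (2) strictly and has $B_1:=\mathbb E_{f_*}S^{-q}\le B_*+\delta$. Put

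$$
\epsilon_n=\frac{(1-\delta)(B-B_1)\,e^{qy_n}}{\mathbb EU^{-q}},\qquad
f_i(y)=\Big(1-\epsilon_n\int\chi_0\Big)f_*(y-t_n)+\epsilon_n\chi_i(y),
$$

where $t_n\to0$ is chosen so that $\mathbb E_{f_0}S=1$. For large $n$, both $f_i$ are probability densities with $\mathbb E_{f_i}S=1$. We check the four conditions in (2).

- Translation does not change $|\phi_{f_*}|$. Since $\epsilon_n=e^{-(1+o(1))\lambda}$ and $E_n$ is Gaussian, (A.8) gives $|\phi_{f_i}(u)|\le|\phi_{f_*}(u)|+o(1)\,e^{-\gamma|u|}$ uniformly in $u$.
- By (A.11) and $(\mathbb EU)^{-q}\le\mathbb EU^{-q}$, we have $\limsup\mathbb E_{f_i}S^{-q}\le B_1+(1-\delta)(B-B_1)<B$.
- By (A.11), $\mathbb E_{f_i}S^p\to\mathbb E_{f_*}S^p<B'$.
- Translation is continuous in $L^1$, so $\|f_i-f_*\|_1\to0$.

Thus $f_0,f_1\in\mathcal F$ for large $n$.

*Step 5: comparison.* Integration by parts gives $h_{f_1}-h_{f_0}=\epsilon_n\psi$. By (A.9), the Kullback–Leibler divergence between the two laws of the data is at most

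$$
\frac{n\beta^2\epsilon_n^2}{2\underline\sigma^2}\max_{[a,b]}\psi^2\longrightarrow0 .
$$

Their total variation distance $\mathrm{TV}_n$ therefore tends to zero. For any estimator, Le Cam's two-point inequality gives

$$
\max_{i=0,1}\mathbb E_{f_i}\big|\widehat V-V_n(f_i)\big|\ge\tfrac12\,\big|V_n(f_1)-V_n(f_0)\big|\,(1-\mathrm{TV}_n).
$$

The function $x\mapsto v(e^x)$ is continuous and grows at most exponentially. So (A.5) and (A.10) imply

$$
V_n(f_1)-V_n(f_0)=\epsilon_n\big(\mathbb Ev(s_\delta U)-v(s_\delta\mathbb EU)+o(1)\big).
$$

Consequently,

$$
\liminf_{n\to\infty}\alpha_n^{-q}\mathcal R_n(v)\ge\frac12(1-\delta)(B-B_1)\,s_\delta^q\,\frac{\mathbb Ev(s_\delta U)-v(s_\delta\mathbb EU)}{\mathbb EU^{-q}} .
$$

Let $\delta\to0$, and then take the supremum over $U$. $\square$

*Proof of Proposition 2.*

For $v(u)=(x-u)^+$, we have $P_f(x\alpha_n)=\alpha_nV_n(f)$. If $x\ge1$, then $v$ is affine on $(0,1]$ and $c(v)=0$. If $x<1$, a variable $U$ taking both values $x/2$ and $1$ shows that $c(v)>0$. Apply Proposition 1. $\square$

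*Proof of Proposition 3.*

For $v=-\log$, we have $\mathcal V(f)=(2/T)(V_n(f)-a_n)$. By Proposition 1, the claim for $\mathcal V$ follows once we show that $c(-\log)=c_q$.

On $(0,1)$, the function $d_qt^q$ increases from zero, while $d(1/t)$ decreases from infinity to zero. So $t=t_q$ is well defined. For $0<u\le t$, the definition of $d_q$ gives $u^qd(u/t)\le d_qt^q=c_q$. On $[t,1]$, the function $u^qd(u/t)$ increases to $d(1/t)=c_q$. Using $\log x\le x-1$, we obtain

$$
\log\mathbb EU-\mathbb E\log U\le\mathbb E\,d(U/t)\le c_q\,\mathbb EU^{-q}.
$$

Let $x_q\in(0,1)$ attain $d_q$. Both inequalities are equalities when $U$ takes the values $x_qt$ and $1$ and has mean $t$. Hence $c(-\log)=c_q$.

Finally, $O_f$ is bounded by one and 1-Lipschitz. The sum $\sum_i\pi_i\big(Y_i-(K_i-1)^+\big)$ therefore estimates $\mathcal V-\mathcal T$ with bias $O(n^{-1})$ and variance $O(n^{-1})$, uniformly over $\mathcal F$. The minimax risks for $\mathcal V$ and $\mathcal T$ thus differ by $O(n^{-1/2})$. $\square$

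*Proof of Proposition 4.*

The choice $\widehat\xi=0$ gives the ratio one. For the lower bound, note that estimating $\xi_n$ is equivalent to estimating $\sum_i\pi_iP_f(K_i)=\sum_i\pi_iY_i-\xi_n$.

Let $f_c$ be a mixture of $f^\circ$ and the $\mathcal N(-1/2,1)$ density. Give the latter a positive weight so small that (2) holds strictly. Let $\psi(y)$ be a polynomial times $e^{-y^2}$. Then $|\psi''+\psi'|\le Cf_c$, and the Fourier transform of $\psi''+\psi'$ is a polynomial times a Gaussian. Hence $f_t=f_c+t(\psi''+\psi')$ belongs to $\mathcal F$ for $|t|\le t_0$, for some $t_0>0$. Its put prices are

$$
P_{f_t}(K)=P_{f_c}(K)+t\,\Psi(K),\qquad \Psi(K)=K\psi(\log K).
$$

By the van Trees inequality (Gill and Levit, 1995), any estimator of a parameter in $[-t_0,t_0]$ with constant Fisher information $I$ has maximal mean squared error at least $(I+\pi^2/t_0^2)^{-1}$. The ratio in the proposition is therefore at least

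$$
\frac{\big(\sum_i\pi_i\Psi(K_i)\big)^2}{\big(\sum_i\Psi(K_i)^2/\sigma_i^2+\pi^2/t_0^2\big)\sum_i\pi_i^2\sigma_i^2}
\longrightarrow
\frac{\big(\int_\alpha^\beta K^{-2}\Psi\,dK\big)^2}{\int_\alpha^\beta\Psi^2\sigma^{-2}\,dK\,\int_\alpha^\beta K^{-4}\sigma^2\,dK}.
$$

By the Weierstrass theorem, $\Psi$ can approximate $\sigma(K)^2/K^2$ uniformly on $[\alpha,\beta]$. The limit can thus be made arbitrarily close to one. $\square$
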